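# Ranking on a Grid with Limited Rounds of Adaptivity: The log\* Bound Holds in Three Dimensions and Fails in Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Agarwal, Assadi and Khanna showed that $\log^* n$ rounds of adaptivity suffice to find the top $k$ of $n$ items with the optimal number of noisy pairwise comparisons. Their algorithm needs every pair of items to be available for comparison. We ask how far their result extends when the items lie on a grid and only neighbors can be compared. We work in the Bradley–Terry–Luce model with bounded scores and a known gap $\Delta\le 1/\log n$, on grids whose side is a power of two.

On the planar grid, for fixed $k$ and error probability $1/4$, we prove that the worst-case query complexity of $r$-round algorithms is
$$\Theta\left(\frac{n}{\Delta^2}\Big(\frac{\log n}{r}+\log\log n\Big)^2\right)$$
uniformly in $r$. Thus fully adaptive algorithms need $\Theta(n(\log\log n)^2/\Delta^2)$ comparisons, and $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient to match them. For $k=1$, we show that dimension two is exceptional. One round is optimal on a path, and the answer returns to $\Theta(\log^* n)$ rounds in every fixed dimension $d\ge3$.

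**Keywords:** Limited adaptivity, Ranking from pairwise comparisons, Top-$k$ ranking, Comparison graphs, Lower bounds

## 1. Introduction

An active learner saves queries by letting earlier answers guide later ones, and pays by waiting for those answers. Sometimes very little waiting is needed. Agarwal et al. (2017) proved that the top $k$ of $n$ items, separated from the rest by a gap $\Delta$ in Borda score, can be found in $r$ rounds with $O(\frac{n}{\Delta^2}(\mathrm{ilog}^{(r)}(n)+\log k))$ noisy comparisons. Each extra round takes another logarithm of the overhead. For constant $k$, they also showed that $\Theta(\log^* n)$ rounds are necessary and sufficient to remove the overhead.

These bounds leave little room for improvement within their model. They do rest on one strong assumption: an item is turned into a coin by matching it against a uniformly random opponent. This is impossible when comparisons are local, for instance when teams play only nearby teams. In this paper we ask whether the $\log^* n$ bound survives when comparisons are confined to the edges of a grid. Some model must then relate the pairs that cannot be compared to those that can. We use the Bradley–Terry–Luce (BTL) model with bounded scores, and we assume $\Delta\le1/\log n$.

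We find that the answer depends on the dimension (Table 1). Our main result determines the whole tradeoff in the plane, up to constant factors. There the overhead decays only like $1/r^2$, until it reaches a floor of $(\log\log n)^2$. The number of rounds needed for optimal query complexity is therefore nearly logarithmic.

**Table 1:** Finding the best item in the bounded BTL model, with error probability $1/4$ and known $\Delta\le1/\log n$. Entries are tight up to constants, and query counts are in units of $1/\Delta^2$.

| Pairs that may be compared | $r$ rounds | Fully adaptive | Rounds to match full adaptivity |
|---|---|---|---|
| All (Agarwal et al., 2017) | $n\,\mathrm{ilog}^{(r)}(n)$, fixed $r$ | $n$ | $\log^* n$ |
| Path (Theorem 8) | $n^2$, all $r$ | $n^2$ | $1$ |
| **Planar grid (Corollary 4)** | $n(\frac{\log n}{r}+\log\log n)^2$, all $r$ | $n(\log\log n)^2$ | $\frac{\log n}{\log\log n}$ |
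| Grid, fixed $d\ge3$ (Theorem 7) | $n\,\mathrm{ilog}^{(r)}(n)$, fixed $r$ | $n$ | $\log^* n$ |

Our planar algorithm is a tournament over nested squares. Its first round surveys the entire grid, and every later round reuses that survey. A later round only measures each surviving item against the average of a small surrounding square, which is cheap.

The lower bound hides the best item among *decoys*. A decoy stands out from its neighbors exactly as the best item does, but it sits at the bottom of a wide, shallow well. In the plane such a well is hard to detect unless comparisons are concentrated near it. We plant decoys at many scales and show that a round can clear only one scale. A second argument, in which wells of different scales overlap heavily, gives the bound for fully adaptive algorithms.

### 1.1. Related Work

The closest work is Agarwal et al. (2017). Earlier, Goyal and Saks (2010) proved a $\log^* n$ round lower bound for computing OR with linearly many noisy queries. Braverman et al. (2016) and Cohen-Addad et al. (2020) studied rounds for selection under constant noise, and Goldberger and Rudi (2026) study fully adaptive top-$k$ identification. The comparison models in these papers allow every pair.

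Estimation on a given comparison graph has been studied by Shah et al. (2016), Hendrickx et al. (2019), Li et al. (2022), Han et al. (2026), and Yang and Ma (2026). Chen (2023) gives entrywise bounds on grids, which yield our planar upper bound for $r=1$ when $\Delta$ is small enough. These results concern comparisons fixed in advance, and Shah et al. name adaptive schemes as a direction for further work. Our problem is also a logistic analogue of the transductive linear bandits of Fiez et al. (2019). We know of no earlier round vs. query tradeoff for BTL ranking on grids.

Several of our tools are borrowed. Flows and logarithmic cutoff functions are the classical means of proving transience and recurrence (Doyle and Snell, 1984), and Abbe et al. (2018) found a related dependence on dimension in synchronization on grids. The one-round overhead $\log^2 n$ reflects the maximum of the planar Gaussian free field (Bolthausen et al., 2001). Replacing logarithms by harmonic numbers to reduce bias is familiar from entropy estimation (Grassberger, 1988). The lower bounds use the second moment method, the Hardy–Littlewood maximal inequality and a discrete form of the Mecke formula. The idea that errors at many scales must add up appears in Farrell (1964) and Chen and Li (2015).

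### 1.2. Notation

Logarithms are natural unless a base is shown. We set $\mathrm{ilog}^{(0)}(n)=n$ and $\mathrm{ilog}^{(r)}(n)=\max\{1,\log \mathrm{ilog}^{(r-1)}(n)\}$. The letters $c,C$ denote positive constants that depend at most on the dimension, and $n$ is assumed sufficiently large.

The $d$-dimensional grid has vertex set $V=\{0,\dots,N-1\}^d$ and nearest-neighbor edges, where $N$ is a power of two and $n=N^d$. For a power of two $a\le N$, the *$a$-cubes* are the parts of the standard partition of $V$ into cubes of side $a$. For $d=2$ we call them *$a$-squares*. We write $|u-v|$ for the $\ell_\infty$ distance, and $|e-v|$ for the distance from $v$ to the nearer endpoint of an edge $e$.

For $f:V\to\mathbb R$, $\nabla_ef$ is the difference of $f$ along an arbitrarily oriented edge $e$, and $\bar f_A$ is the average of $f$ over $A$. The indicator of a vertex $x$ is $\mathbf 1_x$, and $\operatorname{avg}$ denotes a uniform average.

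## 2. Top-$k$ Ranking on the Planar Grid

The items are the vertices of the grid, and they have unknown scores $\theta\in[-1,1]^V$. Only adjacent items can be compared. In each comparison, independently, $u$ beats $v$ with probability $\sigma(\theta(u)-\theta(v))$, where $\sigma(z)=1/(1+e^{-z})$. The goal is to find the $k$ items with the largest scores.

The algorithm is given a lower bound $\Delta$ on the gap between the $k$-th and $(k+1)$-th largest scores. **Throughout the paper we assume $0<\Delta\le1/\log n$.** Since $\sigma'=\Theta(1)$ on $[-2,2]$, differences in Borda score are within constant factors of differences in $\theta$. Our gap therefore agrees with that of Agarwal et al. up to a constant.

An $r$-round algorithm submits at most $r$ batches of comparisons, each chosen from the outcomes of earlier batches and its own random bits. Its query complexity is the maximum number of comparisons over all executions. Let $\mathsf{opt}_r$ be the least query complexity of an $r$-round algorithm that errs with probability at most $1/4$ on every instance. We allow $r=\infty$. In this section $d=2$.

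### 2.1. A Limited-Adaptivity Algorithm for the Planar Grid

**Theorem 1** *Let $1\le k<n$, $r\ge1$, $\delta\in(0,1/2)$ and $\lambda=\frac{\log n}{r}+\log\log n+\log k$. On the planar grid with $\Delta\le 1/\log n$, an $r$-round algorithm finds the top $k$ items with probability at least $1-\delta$ using $O\big(\frac{n}{\Delta^2}\lambda(\lambda+\log\frac1\delta)\big)$ comparisons.*

#### 2.1.1. Algorithm

We use the following estimator, which is constructed in Appendix B.

**Lemma 2** *Let $d\ge2$, and let $A\subseteq B$ be an $a$-cube and an $a'$-cube. Suppose every edge inside $B$ is compared $m\ge\Delta^{-2}$ times. Then there is an estimate of $\bar\theta_A-\bar\theta_B$ whose error exceeds $\Delta/5$ with probability at most*
$$2\exp\Big(-\frac{cm\Delta^2}{\log(2a'/a)}\Big)\quad\text{if }d=2,\qquad 2\exp(-cm\Delta^2a)\quad\text{if }d\ge3 .$$

Let $R$ be the least power of two with $R\ge\max\{N^{1/r},k\log^2n\}$, so that $\log R=O(\lambda)$. Let $B_j(x)$ be the $\min\{R^j,N\}$-square containing $x$. Let $t^*$ be the least $t\ge1$ with $R^{t+1}\ge N$, and note that $t^*\le\min\{r,\log n\}$. For a large constant $C$, put
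$$m=\lceil C\Delta^{-2}\log R\,\log(R/\delta)\rceil,\qquad m'=\lceil C\Delta^{-2}\log n\,\log(n/\delta)\rceil .$$

> **Algorithm 1** SURVEY-AND-REUSE
>
> Set $S_0=V$. In round $t=1,\dots,t^*$:
>
> 1. If $t=1$, compare every edge $m$ times (the *survey*), and set $u(x)=0$ for all $x$.
> 2. If $t\ge2$, then for each $x\in S_{t-1}$ compare every edge inside $B_{t-1}(x)$ another $m'$ times. From these outcomes compute an estimate $u(x)$ of $\theta(x)-\bar\theta_{B_{t-1}(x)}$.
> 3. From the survey compute an estimate $u'(x)$ of $\bar\theta_{B_{t-1}(x)}-\bar\theta_{B_{t+1}(x)}$.
> 4. In each square $B_{t+1}(\cdot)$, keep the $k$ items of $S_{t-1}$ with the largest $u+u'$. These form $S_t$.
>
> **Return** $S_{t^*}$.

#### 2.1.2. Analysis

**Proof** [of Theorem 1] The survivors depend on the survey, so we take a union bound over a family of survey estimates that is fixed in advance. For each top item $v$ and each $t\le t^*$, consider all pairs $(A,B_{t+1}(v))$ in which $A$ is an $R^{t-1}$-square inside $B_{t+1}(v)$. There are at most $kt^*R^4\le R^5$ such pairs, each with side ratio at most $R^2$. By Lemma 2, all their estimates are accurate to $\Delta/5$ with probability at least $1-\delta/2$.

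Step 2 computes at most $n\log n$ estimates, each from fresh comparisons. By Lemma 2, these too are all accurate to $\Delta/5$ with probability at least $1-\delta/2$.

Suppose both events hold, and let $v\in S_{t-1}$ be a top item. For every $x\in S_{t-1}\cap B_{t+1}(v)$, the value $u(x)+u'(x)$ is within $2\Delta/5$ of $\theta(x)-\bar\theta_{B_{t+1}(v)}$. So $v$ ranks above every surviving non-top item in its square, and $v\in S_t$. Since $B_{t^*+1}(v)=V$, the output is correct.

The survey uses at most $2nm$ comparisons. For $t\ge2$ we have $|S_{t-1}|\le kn/R^{2t}$, so round $t$ uses at most $2knm'/R^2$. Since $m'\le2m\log^2n$, the later rounds together use at most $4nm\cdot k\log^3n/R^2\le4nm$. ∎

### 2.2. A Lower Bound for the Planar Grid

**Theorem 3** *On the planar grid with $\Delta\le1/\log n$, for all $1\le k\le n/10$ and $1\le r\le\infty$,*
$$\mathsf{opt}_r\ \ge\ c\,\frac{n}{\Delta^2}\Big(\frac{\log n}{r}+\log\log n\Big)^2 .$$

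Together with Theorem 1, this gives the tradeoff.

**Corollary 4** *On the planar grid with $\Delta\le1/\log n$ and $k\le\log n$, we have $\mathsf{opt}_r=\Theta\big(\frac n{\Delta^2}(\frac{\log n}r+\log\log n)^2\big)$ uniformly in $r$. In particular, $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient for query complexity $O(\mathsf{opt}_\infty)$.*

#### 2.2.1. The Hard Instances

Let $x\in V$, let $a$ be a power of two, and let $\beta\ge3$ be an integer. With $z$ the lower left corner of the $a$-square containing $x$, define
$$\Phi[x;a,\beta](v)=\begin{cases}1&|v-z|\le2a,\\ 1-\log_\beta\frac{|v-z|}{2a}&2a\le|v-z|\le2\beta a,\\ 0&|v-z|\ge2\beta a.\end{cases}$$
This function depends on $x$ only through its $a$-square. It equals $1$ at $x$ and vanishes at distance at least $3\beta a$ from $x$. Moreover,
$$|\nabla_e\Phi[x;a,\beta]|\le\frac{2}{|e-x|\log\beta}\quad\text{if } a\le|e-x|<3\beta a,\qquad \nabla_e\Phi[x;a,\beta]=0\quad\text{otherwise.}\tag{1}$$
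Indeed, put $\rho=|e-z|$. A nonzero gradient requires $2a\le\rho<2\beta a$ and has size at most $1/(\rho\log\beta)$, and $\rho$ differs from $|e-x|$ by less than $a$.

Our distributions have $L$ levels. Their other parameters are powers of two $b\ge32$ and $s_1,\dots,s_L$, with $s_{i+1}\ge b^4s_i$ and $b^2s_L\le N$.

A *level-$i$ cell* is a $b^2s_i$-square $Q$. Its *core* $Q^\circ$ is obtained by deleting a frame of width $4bs_i$. The core is a union of $s_i$-squares, and $|Q^\circ|\ge(1-16/b)|Q|$. The *level-$i$ well* at $y$ is $\phi_{y,i}=\Phi[y;s_i,b]$. If $y\in Q^\circ$, every edge that meets the support of $\phi_{y,i}$ lies inside $Q$.

> **Distribution of the decoys** $D=(D_1,\dots,D_L)$.
>
> - Independently, each cell of each level is *occupied* with probability $1/b$, and is *empty* otherwise.
> - Each occupied level-$i$ cell contributes one uniformly random vertex of its core to $D_i$.
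> - Put $h_i=\sum_{y\in D_i}(\mathbf 1_y-\phi_{y,i})$.

Wells of the same level have disjoint supports, so $-1\le h_i\le0$.

Call a pair $(\theta,x)$ *planted* if $\theta(x)=\Delta$ and $\Delta-1\le\theta(v)\le0$ for all $v\ne x$. Appendix C uses the decoys to prove the next two lemmas. In both, $\eta\in\mathbb R^V$ is an arbitrary fixed offset, which is needed only for $k>1$.

**Lemma 5** *Let $1\le r\le\frac{\log n}{20\log\log n}$. There is a distribution on planted pairs, with $x$ uniform, such that the following holds. Every deterministic $r$-round algorithm with query complexity at most $c\,n\log^2n/(r^2\Delta^2)$, run on the scores $\theta+\eta$, outputs $x$ with probability at most $1/10$.*

**Lemma 6** *There is a distribution on planted pairs, with $x$ uniform, such that the following holds. Every deterministic algorithm with query complexity at most $c\,n(\log\log n)^2/\Delta^2$, run on the scores $\theta+\eta$, outputs $x$ with probability at most $1/10$.*

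**Proof** [of Theorem 3] Use Lemma 5 if $r\le\log n/(20\log\log n)$, and Lemma 6 otherwise. In either case, the budget in the lemma is within a constant factor of the claimed bound.

Fix a set $A$ of $k-1$ vertices and let $\eta=\mathbf 1_A$. With probability at least $9/10$ we have $x\notin A$. In that case $\theta+\eta$ is a valid instance with top set $A\cup\{x\}$.

A top-$k$ algorithm with error at most $1/4$ therefore identifies $x$ with probability at least $\frac9{10}\cdot\frac34>\frac1{10}$. The same is true for some fixing of its random bits. Hence its query complexity exceeds the budget in the lemma. ∎

## 3. Grids of Other Dimensions

For $d\ge3$, the bound in Lemma 2 does not deteriorate as $B$ grows. This lets us run the aggressive elimination schedule of Agarwal et al. (2017), with a reused survey taking the place of random opponents.

**Theorem 7** *Fix $d\ge3$ and let $\Delta\le1/\log n$. For all $1\le k<n$, $r\ge1$ and $\delta\in(0,1/2)$, an $r$-round algorithm finds the top $k$ items with probability at least $1-\delta$ using $O\big(\frac n{\Delta^2}(\mathrm{ilog}^{(r)}(n)+\log\frac k\delta)\big)$ comparisons.*

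*For $k=1$ and each fixed $r$, $\mathsf{opt}_r=\Theta(n\,\mathrm{ilog}^{(r)}(n)/\Delta^2)$. For $k=1$ we also have $\mathsf{opt}_\infty=\Theta(n/\Delta^2)$, and attaining this order takes $\Theta(\log^*n)$ rounds.*

On a path, the cost is dominated by comparing the two ends.

**Theorem 8** *For $d=1$, $k=1$ and $\Delta\le1/\log n$, we have $\mathsf{opt}_r=\Theta(n^2/\Delta^2)$ for all $1\le r\le\infty$.*

Both proofs are in Appendix D.

## 4. Conclusion

For bounded BTL scores and a known gap $\Delta\le1/\log n$, we determined how many rounds are needed to find the best item on a grid with optimal query complexity. The $\log^*n$ bound of Agarwal et al. extends to every fixed dimension $d\ge3$. In the plane the answer is $\Theta(\log n/\log\log n)$.

The restriction on $\Delta$ is used twice: it makes the bias of the edge estimates negligible, and it keeps nested wells within the range of allowed scores. The planar tradeoff for constant $\Delta$ remains open, as does its exact dependence on large $k$. It would also be interesting to find a graph parameter that governs the number of rounds on an arbitrary comparison graph.

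## Appendix A. Tools for the Lower Bounds

Fix an offset $\eta$ and a deterministic algorithm with query complexity at most $wn/\Delta^2$. For any $\theta\in\mathbb R^V$, let $P_\theta$ be the law of its transcript on the scores $\theta+\eta$, and let $\mathbb E_\theta$ be the corresponding expectation. Let $m_e$ be the number of comparisons it makes on the edge $e$. The *energy* that the algorithm spends on a function $f$ is the random variable
$$\mathcal E(f)=\Delta^2\sum_em_e(\nabla_ef)^2 .$$

**Lemma 9** *For all $\theta,f\in\mathbb R^V$ and $b>1$:*

*(a) $\|P_\theta-P_{\theta+\Delta f}\|_{tvd}\le\frac14\sqrt{\mathbb E_\theta\,\mathcal E(f)}$.*

*(b) $\mathbb E_\theta\big[(P_{\theta+\Delta f}/P_\theta)^2\,\mathbf 1\{\mathcal E(f)\le4\log b\}\big]\le b$.*

*(c) If the gradients of $f_1,\dots,f_L$ are supported on disjoint sets of edges, then every event $A$ satisfies*
$$P_\theta(A)\ge\frac1L\sum_{i=1}^LP_{\theta+\Delta f_i}\big(A,\ \mathcal E(f_i)\le4\log b\big)-\sqrt{b/L}.$$

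**Proof** Let $J(z)=\log(1+e^z)$, so that $0<J''\le1/4$. Consider shifting the log-odds of one comparison from $z$ to $z+h$. The KL-divergence of the original law relative to the shifted one is
$$J(z+h)-J(z)-hJ'(z)\le h^2/8 .$$
Under the original law, the likelihood ratio has second moment
$$\exp\big(J(z+2h)-2J(z+h)+J(z)\big)\le e^{h^2/4}.$$
Part (a) follows from the first bound, the chain rule and Pinsker's inequality.

For (b), reveal the comparisons one at a time. Let $M$ be the product of their likelihood ratios, stopped just before the first comparison that would take the energy above $4\log b$. Under $P_\theta$, $M$ is a martingale of mean one. By the second bound, $M^2\exp(-\frac14\cdot\text{energy counted so far})$ is a supermartingale. So the final value satisfies $\mathbb E_\theta M^2\le b$. On the event $\mathcal E(f)\le4\log b$, this value is the full likelihood ratio.

For (c), define $M_i$ in this way for each $f_i$. A comparison changes at most one of the $M_i$, so $M_iM_j$ is a martingale for $i\ne j$. Thus the $M_i$ are uncorrelated, and their average $\bar M$ satisfies $\mathbb E_\theta|\bar M-1|\le\sqrt{b/L}$. The claim follows from $P_\theta(A)\ge\mathbb E_\theta[\bar M\mathbf 1_A]-\mathbb E_\theta|\bar M-1|$. ∎

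The next lemma controls the wells of all levels at once.

**Lemma 10** *For every transcript, the fraction of $x\in V$ with $\max_i\mathcal E(\phi_{x,i})>4\log b$ is at most $Cw/\log^2b$.*

**Proof** Put $\kappa=(\log^2b)/12$. Call $x$ *heavy* if $\Delta^2\sum_{|e-x|\le\rho}m_e>\kappa\rho^2$ for some integer $\rho\ge1$.

Suppose $x$ is not heavy. Cover the range $[s_i,3bs_i)$ by $\log_2(4b)$ intervals of the form $[\rho,2\rho)$. By (1), the edges at distances in one interval contribute at most $16\kappa/\log^2b=4/3$ to $\mathcal E(\phi_{x,i})$. The total is at most $4\log b$, since $b\ge32$.

To count the heavy vertices, choose a witnessing ball for each. Greedily select disjoint balls in order of decreasing radius. The selected balls, with their radii tripled, cover all heavy vertices. Each edge touches at most two selected balls. So the number of heavy vertices is at most $\sum49\rho^2\le98wn/\kappa$. ∎

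Write $D+(x,i)$ for the configuration obtained by adding $x$ to $D_i$.

**Lemma 11** *For every level-$i$ cell $Q$ and every function $F\ge0$,*
$$\mathbb E\Big[\mathbf 1\{Q\text{ empty}\}\sum_{x\in Q^\circ}F(D+(x,i),x)\Big]\le b|Q|\cdot\mathbb E\sum_{y\in D_i\cap Q}F(D,y).$$

**Proof** Condition on the choices made by all other cells. The cell $Q$ is empty with probability $1-1/b$, and it contributes any given $x\in Q^\circ$ with probability $1/(b|Q^\circ|)$. So equality holds with $(b-1)|Q^\circ|$ in place of $b|Q|$. ∎

Finally, at most $8j$ vertices lie at distance $j\ge1$ from a given vertex. Hence for $a\ge1$,
$$\sum_{v:\,|v-x|\le\rho}\frac1{(a+|v-x|)^2}\le1+8\log(1+\rho/a).\tag{2}$$

## Appendix B. Details of the Algorithm

We first estimate the score difference across one edge. The bias must be very small, because it accumulates over many edges.

**Claim 1** *From $m\ge\Delta^{-2}$ comparisons on an edge $e$, one can compute $Y_e$ such that $|\mathbb EY_e-\nabla_e\theta|\le\Delta/n^2$ and $Y_e-\mathbb EY_e$ is sub-Gaussian with variance proxy $C/m$.*

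**Proof** The number of wins $X$ is binomial with parameters $m$ and $p=\sigma(\nabla_e\theta)\in[1/9,8/9]$. Let $H_j=\int_0^1\frac{1-t^j}{1-t}\,dt$ be the $j$-th harmonic number. Substituting $z=p(1-t)$ gives $\mathbb EH_X=\int_0^p\frac{1-(1-z)^m}{z}\,dz$. Therefore
$$\mathbb E[H_X-H_{m-X}]=\int_{1-p}^{p}\frac{1-(1-z)^m}z\,dz=\nabla_e\theta+O((8/9)^m).$$

Let $X'$ be $X$ clipped to $[\lceil m/20\rceil,\,m-\lceil m/20\rceil]$, and set $Y_e=H_{X'}-H_{m-X'}$. By Hoeffding's inequality, clipping changes the mean by $O(e^{-cm}\log m)$. Since $m\ge\Delta^{-2}$ and $1/\Delta\ge\log n$, the total bias is at most $\Delta/n^2$.

Changing one outcome changes $Y_e$ by at most $40/m$. The bounded differences inequality, in its moment generating function form, gives the variance proxy. ∎

**Proof** [of Lemma 2] Consider an $s$-cube inside a $2s$-cube. We move the uniform distribution on the first to the uniform distribution on the second. Each vertex sends mass $(2s)^{-d}$ to its translate in each of the $2^d$ subcubes, changing coordinates in a fixed order. For each translation, an edge lies on at most $s$ of these paths. So the flow on any edge is at most $s^{1-d}$.

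Add these flows along the chain of cubes from $A$ to $B$. With the appropriate sign, this gives a flow $\xi$ inside $B$ with $\sum_e\xi_e\nabla_e\theta=\bar\theta_A-\bar\theta_B$.

Group the edges by the first step $s\to2s$ whose larger cube contains them. That group has at most $d(2s)^d$ edges, and each carries flow at most $\sum_{j\ge0}(2^js)^{1-d}\le2s^{1-d}$. Hence
$$\sum_e\xi_e^2\le C\sum_{s=a,2a,\dots,a'/2}s^{2-d}.$$
This is $O(\log(2a'/a))$ for $d=2$, and $O(1/a)$ for $d\ge3$.

Use the estimate $\sum_e\xi_eY_e$. By Claim 1, its bias is at most $2dn\cdot\Delta/n^2\le\Delta/10$, and its variance proxy is $\frac Cm\sum_e\xi_e^2$. The sub-Gaussian tail bound at deviation $\Delta/10$ finishes the proof. ∎

## Appendix C. Details of the Lower Bound

We keep the notation of Appendix A and write $\hat x$ for the output of the algorithm.

### C.1. Algorithms with Few Rounds: Proof of Lemma 5

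**Overview.** We compare the input with a *null* input that contains only decoys. The invariant is that, after $t$ rounds, a best item placed at random in a block of side $s_{t+1}$ is nearly invisible. The reason is that it resembles the many level-$t$ decoys in that block. The resemblance fails only where much energy has been spent on the level-$t$ well, and Lemma 10 shows that such locations are rare.

Let $b$ be the largest power of two with $b^{4r+1}\le N$. Then $b\ge\frac12n^{1/(10r)}\ge\frac12\log^2n$. It follows that $r/b=o(1)$ and $\log b\ge\log n/(20r)$.

Take $L=r$ and $s_i=b^{4(i-1)}$ for $1\le i\le r+1$. A *$t$-block* is an $s_{t+1}$-square. The $0$-blocks are single vertices, a $t$-block with $t\ge1$ consists of $b^4$ level-$t$ cells, and there are at least $b^2$ $r$-blocks.

Put $\theta^D=\Delta\sum_ih_i$. Call $x$ *free* if all $r$ cells that contain it are empty. This has probability $(1-1/b)^r$ for every $x$. If $x$ is free, then $(\theta^D+\Delta\mathbf 1_x,\,x)$ is planted, because $(r+1)\Delta\le1$. The distribution in Lemma 5 is that of this pair, with $x$ uniform and conditioned on being free.

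Unless indicated otherwise, expectations below refer to the null experiment: draw $D$, then draw the transcript $T$ from $P_{\theta^D}$. Let $T_u$ be its first $u$ rounds, and let $D_{>t}=(D_{t+1},\dots,D_r)$. Define
$$\ell_x^u=\mathbf 1\{x\text{ free}\}\,\frac{P_{\theta^D+\Delta\mathbf 1_x}(T_u)}{P_{\theta^D}(T_u)},\qquad \Lambda_x^{t,u}=\mathbb E[\ell_x^r\mid D_{>t},T_u]=\mathbb E[\ell_x^u\mid D_{>t},T_u].$$

Let $g_i(x)$ be the indicator of the following two conditions:

- $x$ lies in the core of its level-$i$ cell;
- the energy spent on $\phi_{x,i}$ in the first $i$ rounds is at most $4\log b$.

The function $g_i$ is determined by $T_{i-1}$ and is constant on $(i-1)$-blocks. Put $G_t=\prod_{i\le t}g_i$, with $G_0=1$. The quantity we track is
$$\varepsilon_t=\mathbb E\ \operatorname*{avg}_{t\text{-blocks }B}\ \Big|\operatorname*{avg}_{x\in B}G_t(x)\big(\Lambda_x^{t,t}-1\big)\Big| .$$

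Fix $1\le t\le r$. For a level-$t$ cell $Q$, let $Y_Q=\operatorname{avg}_{x\in Q}G_t(x)\Lambda_x^{t,t}$. This is a nonnegative function of $(D_{>t},T_t)$.

**Claim 2** *Given $(D_{>t},T_{t-1})$, the variables $Y_Q$ are independent.*

**Proof** The conditioning fixes $G_t$ and the comparisons requested in round $t$. Let $D^Q$ consist of the decoys of levels at most $t$ in $Q$. Let $O^Q$ consist of the round-$t$ outcomes on edges inside $Q$.

On an edge inside $Q$, the gradient of $\theta^D$ depends only on $D^Q$ and $D_{>t}$. On an edge between two level-$t$ cells, it depends only on $D_{>t}$. The $D^Q$ are independent a priori, and the probability of a transcript is a product over its comparisons. So the conditional law factorizes: the pairs $(D^Q,O^Q)$ and the outcomes on edges between cells are mutually independent.

Only $x\in Q^\circ$ contributes to $Y_Q$. For such $x$, all edges at $x$ lie inside $Q$, so under the conditioning $\ell_x^t$ is a function of $(D^Q,O^Q)$. Hence $\Lambda_x^{t,t}$ is a function of $O^Q$, and so is $Y_Q$. ∎

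**Claim 3** $\mathbb EY_Q^2\le b^2$.

**Proof** By the definition of $\Lambda^{t,t}_x$, we have $\mathbb EY_Q^2=\mathbb E[Y_Q\operatorname{avg}_{x\in Q}G_t(x)\ell_x^t]$. If $x\in Q$ is free, then $Q$ is empty. Summing over the values $\tau$ of $T_t$ gives
$$\mathbb EY_Q^2\le\frac1{|Q|}\,\mathbb E_D\Big[\mathbf 1\{Q\text{ empty}\}\sum_{x\in Q^\circ}\sum_\tau Y_Q(D_{>t},\tau)\,G_t(x;\tau)\,P_{\theta^D+\Delta\mathbf 1_x}(\tau)\Big].$$

The best item is the same as a decoy whose well has been filled in:
$$\theta^D+\Delta\mathbf 1_x=\theta^{D+(x,t)}+\Delta\phi_{x,t}.$$
Inserting $(x,t)$ does not change $D_{>t}$. So Lemma 11 gives $\mathbb EY_Q^2\le\mathbb E[Y_QU]$, where
$$U=b\sum_{y\in D_t\cap Q}G_t(y)\,\frac{P_{\theta^D+\Delta\phi_{y,t}}(T_t)}{P_{\theta^D}(T_t)} .$$

This sum has one term with probability $1/b$, and is empty otherwise. Lemma 9(b), applied given $D$ to the first $t$ rounds, yields $\mathbb EU^2\le b^2\cdot b^{-1}\cdot b=b^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

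**Claim 4** $\varepsilon_r\le2r/b$.

**Proof** Since $\Lambda_x^{0,0}=\mathbf 1\{x\text{ free}\}$, we have $\varepsilon_0\le r/b$. It remains to show that $\varepsilon_t\le\varepsilon_{t-1}+1/b$. For a $t$-block $B$,
$$\operatorname*{avg}_{x\in B}G_t(x)(\Lambda_x^{t,t}-1)=\operatorname*{avg}_{x\in B}G_t(x)(\Lambda_x^{t,t-1}-1)+\operatorname*{avg}_{Q\subset B}\big(Y_Q-\mathbb E[Y_Q\mid D_{>t},T_{t-1}]\big).$$

By Claims 2 and 3, the second term has $L^2$ norm at most $\sqrt{b^2/b^4}=1/b$.

The first term is the conditional expectation, given $(D_{>t},T_{t-1})$, of
$$\operatorname*{avg}_{(t-1)\text{-blocks }B'\subset B}\ g_t(B')\operatorname*{avg}_{x\in B'}G_{t-1}(x)(\Lambda_x^{t-1,t-1}-1).$$
By Jensen's inequality and $g_t\le1$, its expected absolute value, averaged over $B$, is at most $\varepsilon_{t-1}$. ∎

We can now prove the lemma. Draw $x$ uniformly, independently of $D$, and run the algorithm on $\theta^D+\Delta\mathbf 1_x$. The probability that $x$ is free and $\hat x\ne x$ is
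$$\begin{aligned}\mathbb E\operatorname*{avg}_x\Lambda_x^{r,r}\,\mathbf 1\{\hat x\ne x\}&\ge\mathbb E\operatorname*{avg}_{r\text{-blocks }B}\mathbf 1\{\hat x\notin B\}\operatorname*{avg}_{x\in B}G_r(x)\Lambda_x^{r,r}\\&\ge\mathbb E\operatorname*{avg}_xG_r(x)-b^{-2}-\varepsilon_r\\&\ge1-\frac{16r}b-\frac{Cw}{\log^2b}-b^{-2}-\frac{2r}b .\end{aligned}$$
The last line uses the size of the cores, Lemma 10 and Claim 4. For $w\le c\log^2b$ the bound is at least $9/10$, and conditioning on $x$ being free can only increase the probability. Since $\log b\ge\log n/(20r)$, Lemma 5 follows. ∎

### C.2. Fully Adaptive Algorithms: Proof of Lemma 6

**Overview.** We now use so many levels that the algorithm cannot afford to examine all the wells closely. It must dismiss a typical decoy on little evidence, and over many levels it will then dismiss the best item too. The difficulty is that the best item now lies inside the wells of other decoys. We cancel those wells near it, using cutoffs so gradual that the cancellation is undetectable.

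Let $b$ be the largest power of two with $b\le(\log n)^{1/20}$, and let $L=b^5$. Let $K$ be the largest power of two with $K^{3L}\le N$, so that $\log K\ge\frac17(\log n)^{3/4}$. Define
$$a_i=K^{3i-3},\qquad s_i=K^2a_i,\qquad\alpha_i=b^5s_i^2,\qquad\psi_{y,i}=\Phi[y;a_i,K],\qquad W_i=\sum_{y\in D_i}\phi_{y,i}.$$
The cutoff $\psi_{y,i}$ vanishes at distance at least $3s_i/K$ from $y$. A level-$i$ cell $Q$ has side at most $a_{i+1}$ and satisfies $b|Q|=\alpha_i$. Any given vertex belongs to $D_i$ with probability at most $2/\alpha_i$.

For $X=\emptyset$ or $X=\{x\}$, put
$$\Psi_i^X=\max\{\psi_{y,i}:y\in X\cup D_{i+1}\cup\dots\cup D_L\},\qquad\theta^{D,X}=\Delta\Big(\mathbf 1_X+\sum_{i=1}^L(1-\Psi_i^X)h_i\Big),$$
where an empty maximum is zero. Each term $(1-\Psi_i^X)h_i$ takes values in $[-1,0]$, and it vanishes at $x$ when $X=\{x\}$. Since $(L+1)\Delta\le1$, the pair $(\theta^{D,\{x\}},x)$ is planted. The distribution in Lemma 6 is that of this pair, with $x$ uniform and independent of $D$. We may assume $w\le\log^2b$.

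For the analysis, also draw an independent uniform level $i\in\{1,\dots,L\}$, and let
$$Z(x,i)=\frac1L\sum_{j>i}\ \sum_{y\in D_j:\ |y-x|\le4bs_j}\frac{\alpha_j}{(s_j+|y-x|)^2}.$$
By (2), $\mathbb EZ(x,i)\le C_0\log b$ for an absolute constant $C_0$. Call the pair $(x,i)$:

- *open* if $x$ lies in the core of an empty level-$i$ cell;
- *isolated* if, for every $j>i$, no vertex of $D_j$ lies within distance $6s_j/K$ of $x$;
- *uncrowded* if $Z(x,i)\le20C_0\log b$.

These conditions fail with probability at most $17/b$, $O(K^{-2})$ and $1/20$, respectively. Let $S$ be the event that all three hold, so $\Pr(S)\ge0.95-o(1)$.

Put $f_{x,i}=\sum_{j>i}\psi_{x,j}W_j$. This function and the last two conditions depend on $D$ only through $D_{>i}$, so inserting $(x,i)$ does not change them.

**Claim 5** *On the event $S$, we have $\theta^{D,\{x\}}-\Delta\phi_{x,i}=\theta^{D+(x,i),\emptyset}+\Delta f_{x,i}$.*

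**Proof** We compare $\theta^{D,\{x\}}/\Delta$ with $\theta^{D+(x,i),\emptyset}/\Delta$ level by level.

For $j<i$, both maxima include $\psi_{x,j}$, so the level-$j$ terms agree.

At level $i$, openness gives $h_i=0$ on the support of $\psi_{x,i}$. Isolation gives $\Psi_i^\emptyset=0$ on the support of $\phi_{x,i}$, because $3bs_i+3s_i/K\le6s_{i+1}/K$. So the level-$i$ term of the first vector, together with $\mathbf 1_x$, equals $\mathbf 1_x+(1-\Psi_i^\emptyset)h_i$. The level-$i$ term of the second vector equals $\mathbf 1_x-\phi_{x,i}+(1-\Psi_i^\emptyset)h_i$.

For $j>i$, the terms can differ only on the support of $\psi_{x,j}$. There, isolation gives $\Psi_j^\emptyset=0$ and $h_j=-W_j$. So the first term exceeds the second by $\psi_{x,j}W_j$. ∎

The next two claims bound how much a single comparison can contribute to the energies of all decoys together.

**Claim 6** *For every $D$ and every edge $e$,*
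$$\frac1L\sum_{i=1}^L\ \sum_{y\in D_i:\ (y,i)\text{ uncrowded}}\alpha_i(\nabla_e\phi_{y,i})^2\le\frac C{\log b}.$$

**Proof** Each level has at most one nonzero term. Let $(y_0,i_0)$ give the nonzero term of lowest level, if there is one. By (1), it contributes at most $4b^5/(L\log^2b)=4/\log^2b$.

Let $(y,j)$ give another nonzero term, so $j>i_0$. By (1), $s_j\le|e-y|<3bs_j$ and $|e-y_0|+1\le3bs_{i_0}\le s_j$. Hence
$$|y-y_0|\le|e-y|+s_j\le4bs_j,\qquad s_j+|y-y_0|\le3|e-y| .$$
By (1) again, these terms contribute at most $36Z(y_0,i_0)/\log^2b$ in total. This is $O(1/\log b)$, because $(y_0,i_0)$ is uncrowded. ∎

**Claim 7** *For every $D$, every level $i$ and every edge $e$, $\ \sum_{y\in D_i}\alpha_i(\nabla_ef_{y,i})^2\le C(\log n)^{-2/5}$.*

**Proof** Put $a=a_{i+1}$ and $\rho=|e-y|$. We have $0\le W_j\le1$, and (1) gives $|\nabla_eW_j|\le1/s_j$. Therefore
$$|\nabla_ef_{y,i}|\le\sum_{j>i}|\nabla_e\psi_{y,j}|+\sum_{j>i:\ \rho<3s_j/K}\frac1{s_j}.$$

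The ranges $[a_j,3Ka_j)$ are disjoint. By (1), the first sum has at most one nonzero term and is at most $4/((a+\rho)\log K)$. Each $s_j$ in the second sum is at least $K(a+\rho)/6$, so that sum is at most $12/(K(a+\rho))$. Thus $|\nabla_ef_{y,i}|\le5/((a+\rho)\log K)$.

The level-$i$ cell of $y$ has $\alpha_i/b$ vertices $v$, and each satisfies $a+|e-v|\le2(a+\rho)$. Distinct $y\in D_i$ lie in distinct cells. Applying (2) at the two endpoints of $e$, we get
$$\sum_{y\in D_i}\alpha_i(\nabla_ef_{y,i})^2\le\frac{100\,b}{\log^2K}\sum_{v\in V}\frac1{(a+|e-v|)^2}\le\frac{Cb\log n}{\log^2K}\le C(\log n)^{-2/5}.\qquad∎$$

We can now prove the lemma. Write $P^+$ and $\mathbb E^+$ for probability and expectation under $P_{\theta^{D+(x,i),\emptyset}}$. Summing Lemma 11 over all cells gives, for every $F\ge0$,
$$\mathbb E\big[\mathbf 1\{(x,i)\text{ open}\}\,F(D+(x,i),x,i)\big]\le\frac1{nL}\,\mathbb E\sum_{j=1}^L\alpha_j\sum_{y\in D_j}F(D,y,j).\tag{3}$$

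We apply (3) with $F(D,y,j)$ equal to the expectation, under $P_{\theta^{D,\emptyset}}$, of each of
$$\mathbf 1\{\hat x=y\},\qquad\mathbf 1\{(y,j)\text{ uncrowded}\}\,\mathcal E(\phi_{y,j}),\qquad\mathcal E(f_{y,j}).$$
For fixed $D$, all terms on the right of (3) then refer to the same execution. That execution has a single output and satisfies $\Delta^2\sum_em_e\le wn$. Using Claims 6 and 7 for the last two choices, we obtain
$$\begin{aligned}\mathbb E[\mathbf 1_S\,P^+(\hat x=x)]&\le\alpha_L/n\le b^5/K^2=o(1),\\ \mathbb E[\mathbf 1_S\,\mathbb E^+\mathcal E(\phi_{x,i})]&\le Cw/\log b,\\ \mathbb E[\mathbf 1_S\,\mathbb E^+\mathcal E(f_{x,i})]&\le Cw(\log n)^{-2/5}=o(1).\end{aligned}\tag{4}$$

By (1), the gradients of $-\phi_{x,1},\dots,-\phi_{x,L}$ have disjoint supports. Apply Lemma 9(c) to these functions for each fixed $(D,x)$. The probability that the algorithm misses $x$ is
$$\begin{aligned}\mathbb E\,P_{\theta^{D,\{x\}}}(\hat x\ne x)&\ge\mathbb E\Big[\mathbf 1_S\,P_{\theta^{D,\{x\}}-\Delta\phi_{x,i}}\big(\hat x\ne x,\ \mathcal E(\phi_{x,i})\le4\log b\big)\Big]-b^{-2}\\&\ge\mathbb E\Big[\mathbf 1_S\Big(1-P^+(\hat x=x)-\frac{\mathbb E^+\mathcal E(\phi_{x,i})}{4\log b}-\frac14\sqrt{\mathbb E^+\mathcal E(f_{x,i})}\Big)\Big]-b^{-2}\\&\ge0.95-\frac{Cw}{\log^2b}-o(1).\end{aligned}$$
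The second inequality uses Claim 5, Lemma 9(a) and Markov's inequality. The third uses (4) and Jensen's inequality. For $w\le c\log^2b$ the result is at least $9/10$. Since $\log b=\Theta(\log\log n)$, Lemma 6 follows. ∎

## Appendix D. Extension to Other Dimensions

**Proof** [of Theorem 7] *Upper bound.* Let $\gamma_1=\mathrm{ilog}^{(r)}(n)+\log(2k/\delta)$. In round one, survey every edge $\lceil C\gamma_1/\Delta^2\rceil$ times. If $\gamma_1\ge\frac12\log n$, Lemma 2 estimates each $\theta(x)-\bar\theta_V$ to within $\Delta/5$, with failure probability at most $e^{-3\gamma_1}\le\delta/n$. In this case we are done.

Otherwise $k\le\sqrt n$. Put $\gamma_{t+1}=\min\{e^{\gamma_t},\log n\}$, and let $t^*$ be the first $t$ with $\gamma_t=\log n$. By induction $\gamma_t\ge\mathrm{ilog}^{(r-t+1)}(n)$ for $t\le r$, so $t^*\le r$. The sequence at least doubles at every step except possibly the last, so $\sum_{t\le t^*}1/\gamma_t\le3$.

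Let $a_1=1$, and for $t\ge2$ let $a_t$ be the power of two in $[\gamma_t,2\gamma_t)$. In round $t$, let $A$ be the $a_t$-cube of a surviving item $x$. Estimate $\theta(x)-\bar\theta_V$ as the sum of two parts:

- $\bar\theta_A-\bar\theta_V$, estimated from the survey;
- $\theta(x)-\bar\theta_A$, estimated from $\lceil C\gamma_t/\Delta^2\rceil$ fresh comparisons on each edge inside $A$ (this part is zero when $t=1$).

If $t<t^*$, keep the $k+\lfloor n/\gamma_{t+1}^{d+2}\rfloor$ survivors with the largest estimates. If $t=t^*$, return the best $k$.

Call $x$ *bad* in round $t$ if it enters that round and its estimate errs by more than $2\Delta/5$. Apply Lemma 2 unconditionally to the first part, and conditionally on the past to the second. Since $\gamma_1a_t\ge\gamma_t$, a large $C$ makes each fixed $x$ bad with probability at most $e^{-(d+5)\gamma_t}$.

A top item can be lost in round $t<t^*$ only if it is bad or more than $n/\gamma_{t+1}^{d+2}$ items are bad. It can be lost in round $t^*$ only if some item is bad. By Markov's inequality, round $t$ therefore loses a top item with probability at most
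$$(k+1)e^{-3\gamma_t}\le\delta e^{-2\gamma_t}\le\delta/(3\gamma_t).$$
These probabilities sum to at most $\delta$.

Round $t\ge2$ uses $O\big((k+n/\gamma_t^{d+2})\,\gamma_t^{d+1}/\Delta^2\big)=O(n/(\gamma_t\Delta^2))$ comparisons. The total is $O(n\gamma_1/\Delta^2)$.

*Lower bounds.* We use the following result of Agarwal et al. (2017, Lemma 6, Theorem 4 and Corollary 5, with $k=1$ and $p=1/2$). Suppose a uniformly random one of $m$ coins has bias $1/2+\Delta'$, and the others are fair. Finding it with probability $3/4$ in $r$ rounds takes $\Omega(m\,\mathrm{ilog}^{(r)}(m)/(r^4\Delta'^2))$ tosses. Doing so with $O(m/\Delta'^2)$ tosses takes $\Omega(\log^*m)$ rounds.

Let $\theta=\Delta\mathbf 1_x$, with $x$ uniform among the $n/2$ vertices of even coordinate sum. Every edge has exactly one such endpoint. A comparison is therefore one toss of that endpoint's coin, with $\Delta'=\sigma(\Delta)-1/2=\Theta(\Delta)$. Both bounds carry over.

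For unbounded $r$, take $x$ uniform in $V$ and apply Lemma 9(a) with $\theta=\eta=0$ and $f=\mathbf 1_x$. The average of $\mathcal E(\mathbf 1_x)$ over $x$ is at most $2w$. So the success probability is at most $1/n+\frac14\sqrt{2w}$, which forces $w=\Omega(1)$. ∎

**Proof** [of Theorem 8] Compare every edge $\lceil Cn/\Delta^2\rceil$ times, and estimate each $\theta(v)-\theta(0)$ by a partial sum of the $Y_e$ from Claim 1. The biases are at most $\Delta/n$. By Kolmogorov's maximal inequality, with probability at least $3/4$ every partial sum is within $\Delta/4$ of its mean. The largest estimate then belongs to the best item.

For the lower bound, let $g(v)=\frac v{n-1}-\frac12$ and $\theta^\pm=\Delta(\mathbf 1_{\{0,n-1\}}\pm g)$. Both instances are valid, and their best items are opposite ends of the path. An algorithm with error at most $1/4$ must distinguish them with advantage at least $1/2$, and so must some fixing of its random bits. With $q$ comparisons, $\mathcal E(2g)\le4q\Delta^2/(n-1)^2$. Lemma 9(a) now gives $q\ge(n-1)^2/\Delta^2$. ∎
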